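# Multitask LQG Control: The Optimal Common Controller and the Price of Finite History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask linear quadratic Gaussian (LQG) methods fit one controller, linear in the last $p$ inputs and outputs, to many systems. For a single system of order $n$, the history length $p=n$ is already optimal. We ask whether any finite history is optimal for a shared controller, and how much a given history loses. We answer both questions for single-input single-output tasks of any order. For two tasks, the optimal common controller is explicit up to $2n+1$ real numbers. For finitely many tasks with distinct plants, only finitely many finite-history controllers can ever be optimal as the task weights vary. For generic task distributions of small spread $\epsilon$, the loss due to a history of length $p\ge n$ has exact order $\epsilon^{4\lfloor (p+n)/(2n)\rfloor}$.

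## I. Introduction

A controller deployed on a fleet must serve systems whose dynamics, sensors and objectives differ. Toso et al. [1] model this as multitask LQG control. Building on [2], they learn a common gain that acts on the last $p$ inputs and outputs, and they bound its suboptimality in terms of task heterogeneity.

In that formulation, $p$ is taken large enough to represent each task's own state estimate. However, a shared controller solves a different problem from any single task, and it may profit from a longer history. This leads to our question: *how much history does the optimal common controller use, and how much of the heterogeneity bias is caused by truncating it?*

Generically, it uses all of the past. Two tasks already suffice for this, however close they are. The loss from truncation nevertheless obeys a simple law, whose exponent does not depend on the number of tasks.

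**Contributions.** For tasks with scalar input and output and state dimension $n$, we prove the following.

- For two simultaneously stabilizable tasks with distinct plants, an optimal common controller exists. It is an explicit function of one cosine polynomial of degree at most $2n$ (Theorem III.1). No bound on heterogeneity is needed.
- For $N\ge2$ tasks with distinct plants, either all tasks have the same LQG controller, or no finite history is optimal for almost every choice of task weights (Theorem IV.1).
- For generic task distributions of small spread $\epsilon$, the irreducible bias has order $\epsilon^2$. History $n$ loses a further amount of order $\epsilon^4$, and every $2n$ additional steps multiply that loss by order $\epsilon^4$. The upper and lower bounds match (Theorem V.1).
- We solve the pair $x_{t+1}=\pm Ax_t+u_t+w_t$ with noisy observations. Its optimal common cost grows like $A^2\exp(\pi A)$ (Proposition VI.1).

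Complete proofs appear in the appendix.

**Related Work.** Policy gradient bounds for multitask and domain-randomized control are given in [1], [3], [4]. Fujinami et al. [5] prove global convergence over finite impulse response state feedback of fixed length under small heterogeneity, and note that no closed-form solution of their objective is known. They and Zeng et al. [6] show that memory can make simultaneous stabilization possible. These works do not identify the optimum over all history lengths or the loss incurred at a given length.

Averaging quadratic costs over models is an older idea [7], [8]. MacMartin, Hall and Bernstein [7] derive fixed-order optimality conditions and observe that the plant order need not bound the order of the best compensator.

The closest precedent for Theorem III.1 is the work of Ganesh and Pearson [9] on $H_2$ control of one plant by a stable controller, where optimization over zero-free functions leads to irrational solutions. Infinite-order optima also occur in mixed $H_2/H_\infty$ control [10].

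We use three classical tools: the reduction of two-plant stabilization to zero-free interpolation [11], the reflection argument for Hardy space extremal problems [12], and Padé approximation by orthogonal polynomials [13]. To our knowledge, the two-task formula, the finiteness theorem and the exact exponent are new.

**Notation.** The variable $z$ is the unit delay, $\mathbb D$ is the open unit disc, and $\mathbb T$ is the unit circle. We write $\int f$ for the mean over $\mathbb T$, $\|f\|^2=\int|f|^2$, and $f^\sim(z)=f(1/z)$. Functions have real coefficients unless stated otherwise, so $f^\sim=\bar f$ on $\mathbb T$. The set $\mathcal O$ consists of the functions holomorphic near $\overline{\mathbb D}$, and $H^2$ is the Hardy space. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to positive constants.

## II. Setup

A task $\mathcal T=(A,B,C,W,V,Q,R)$ consists of the system
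$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with independent white Gaussian noises of covariances $W$ and $V$, and the cost
$$J^{\mathcal T}=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(Qy_t^2+Ru_t^2\big).$$

**Assumption 1.** Every task has $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R$. The triple $(A,B,C)$ is controllable and observable, $W\succ0$, and $V,Q,R>0$.

The plant is $b/a$, where $a=\det(I-zA)$ and $b=zC\operatorname{adj}(I-zA)B$. These polynomials are coprime and have degree at most $n$. The Laurent polynomials
$$\nu=Vaa^\sim+C\operatorname{adj}(I-zA)\,W\operatorname{adj}(I-z^{-1}A)^\top C^\top,\qquad \Phi=\nu\,(Qbb^\sim+Raa^\sim)$$
are positive on $\mathbb T$. A subscript $i$ refers to task $\mathcal T_i$, whose cost is $J^{(i)}$.

**History controllers.** The lifted controller of [1] is
$$u_t=-\sum_{l=1}^p d_lu_{t-l}-\sum_{l=0}^{p-1}m_ly_{t-l},$$
that is, $d(z)u=-m(z)y$. We allow infinite histories as well.

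**Definition II.1.** A *controller* is a pair $K=(d,m)\in\mathcal O^2$ with $d(0)\ne0$. It *stabilizes* $\mathcal T$ if $\chi=ad+bm$ has no zero in $\overline{\mathbb D}$. The class $\mathcal K_p$ consists of the polynomial controllers with $\deg d\le p$ and $\deg m\le p-1$.

For stabilizing $K$, Parseval's identity gives
$$J^{\mathcal T}(K)=\int\nu\,\big(Q|D|^2+R|M|^2\big),\qquad (D,M)=(d,m)/\chi. \tag{1}$$
Otherwise we set $J^{\mathcal T}(K)=\infty$. Stabilizing controllers with the same ratio $m/d$ are identified.

Equation (1) is the actual closed-loop cost. We do not use the reduction to a lifted LQR problem, which [2] justifies on a task-dependent subspace of gains.

**Task-specific optimum.** We use the classical LQG solution [14], whose cost we denote by $J_\star^{\mathcal T}$. The optimal controller $(d_\star,m_\star)$ lies in $\mathcal K_n$. It can be scaled so that $\chi_\star=ad_\star+bm_\star$ satisfies $\chi_\star\chi_\star^\sim=\Phi$ and $\chi_\star(0)>0$. Like the stabilizing Riccati solutions, it depends real-analytically on the task.

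**Lemma II.1.** *For every stabilizing $K$,*
$$J^{\mathcal T}(K)=J^{\mathcal T}_\star+\|e\|^2,\qquad e=(d_\star m-m_\star d)/\chi .$$

*Proof.* Since $aD+bM=1$, we have $(D,M)=(D_\star,M_\star)+\phi\,(-b,a)$ with $\phi=e/\chi_\star$. Replacing $\phi$ by $t\phi$ gives a stabilizing controller for every real $t$. Its cost is quadratic in $t$, is minimal at $t=0$, and has leading coefficient $\int\Phi|\phi|^2=\|e\|^2$. ∎

**Multitask LQG problem.** For a compactly supported task distribution, let
$$J(K)=\mathbb E\,J^{\mathcal T}(K),\qquad J_p=\inf_{K\in\mathcal K_p}J(K),\qquad J_\infty=\inf_pJ_p .$$
For $N$ tasks we write $J=\sum_i\theta_iJ^{(i)}$ with weights $\theta_i>0$, which need not sum to one.

If $K$ stabilizes the whole support, then so do its long Taylor truncations, and their costs converge to $J(K)$. Hence $J(K)\ge J_\infty$. The excess cost of the best history controller splits as
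$$J_p-\mathbb EJ_\star^{\mathcal T}=\underbrace{J_\infty-\mathbb EJ_\star^{\mathcal T}}_{\text{irreducible bias}}\;+\;\underbrace{J_p-J_\infty}_{\text{history gap}}.$$

> **Goal.** Describe the controller that attains $J_\infty$, decide whether the history gap can vanish, and determine its size.

## III. The Two-Task Problem

We absorb the weights into $(Q_i,R_i)$, so that $J=J^{(1)}+J^{(2)}$. Put
$$c=a_1b_2-a_2b_1,\qquad \Phi_{ij}=\nu_i\,(Q_ib_ib_j^\sim+R_ia_ia_j^\sim).$$
The useful variable is the ratio $X=\chi_2/\chi_1$ of the two closed-loop characteristic functions.

**Theorem III.1 (Optimal Common Controller).** *Suppose that $c\not\equiv0$ and that some controller stabilizes both tasks. Then $J_\infty$ is attained. For every minimizer there is a real Laurent polynomial $\Lambda=\Lambda^\sim$ of degree at most $2n$ such that*
$$\frac md=\frac{a_1X-a_2}{b_2-b_1X},\qquad X(z)=\exp\int_{\zeta\in\mathbb T}\frac{\zeta+z}{2(\zeta-z)}\,\log\frac{\Lambda+\sqrt{\Lambda^2+4\Phi_1\Phi_2}}{2\Phi_1}(\zeta), \tag{2}$$
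*and*
$$\frac{b_2-b_1X}{c},\quad\frac{a_1X-a_2}{c},\quad\frac{\Lambda-\Phi_{12}X+\Phi_{21}/X}{z\,c^\sim}\ \in\ \mathcal O. \tag{3}$$
*The minimizer has finite history if and only if $\Lambda^2+4\Phi_1\Phi_2$ is the square of a Laurent polynomial.*

*Proof idea.* Optimality forces the Fourier coefficients of $\Phi_1|X|^2-\Phi_2|X|^{-2}$ to vanish below index $-2n$. This function is real, so it is a trigonometric polynomial. Solving a quadratic equation then gives $|X|$, which determines $X$. See Section IX.

Suppose $c$ has $\kappa$ zeros in $\mathbb D$ and none on $\mathbb T$. The first two conditions in (3) then amount to $\kappa$ interpolation equations. The third gives $2n+1-\kappa$ equations, at the zeros of $z^{2n+1}c^\sim$ in $\mathbb D$.

Optimization over all history lengths therefore reduces to $2n+1$ equations in the $2n+1$ coefficients of $\Lambda$. We do not claim that their solution is unique. The optimum is a solution of least cost.

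## IV. Finite History Is Suboptimal

The square root in (2) suggests that finite history is exceptional. This is true for any number of tasks. Put $c_{jl}=a_jb_l-a_lb_j$.

**Theorem IV.1 (Finitely Many Candidates).** *Consider $N\ge2$ simultaneously stabilizable tasks with $c_{jl}\not\equiv0$ for all $j\ne l$. If $J_p=J_\infty$ for some $p$ and some weights $\theta$, then $J_\infty$ is attained by a coprime polynomial controller for which*
$$\chi_i\ \text{ divides }\ \chi_{\star,i}\prod_{j<l}c_{jl}\qquad\text{for every }i. \tag{4}$$
*Only finitely many controllers satisfy (4). Consequently, exactly one of the following holds.*

1. *All tasks have the same LQG controller.*
2. *For all $\theta$ outside a finite union of proper linear subspaces, $J_p>J_\infty$ for every $p$.*

*Proof idea.* Closed-loop poles produce poles in the task gradients, and these must cancel in the weighted sum. Two tasks can share a closed-loop pole only where their plants agree. See Section X.

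Weights can be absorbed into the costs. Thus the second alternative also covers the uniformly weighted objective of [1], for almost every rescaling of the pairs $(Q_i,R_i)$.

## V. The Price of Finite History

We now measure the history gap for nearby tasks
$$\mathcal T=\mathcal T_0+\epsilon\,U\xi .$$
Here $\xi$ is a bounded random vector with mean zero that is not almost surely zero, and $U$ is a linear map into the space of task parameters. This model includes continuous distributions. It also includes $N$ tasks placed in arbitrary directions around their mean, by taking $\xi$ uniform on the vertices of a centered simplex.

From now on, $a_0,b_0,d_0,m_0,\chi_0$ denote the polynomials $a,b,d_\star,m_\star,\chi_\star$ of $\mathcal T_0$.

**Assumption 2.** The polynomial $\chi_0$ has $2n$ distinct zeros $z_1,\dots,z_{2n}$, and $a_0a_0^\sim m_0$ vanishes at none of them.

Each $z_j$ can move for two reasons, and we record both velocities at $\epsilon=0$.

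- $\rho_j$ is its velocity as a zero of $ad_0+bm_0$, where the plant changes and the controller is frozen.
- $\sigma_j$ is its velocity as a zero of $a_0d_\star+b_0m_\star$, where the controller is redesigned and the plant is frozen.

Both are complex-valued linear functions of $U\xi$.

**Definition V.1 (Nondegeneracy).** Let $G_j(s)=\sum_{r\ge0}\mu_{j,r}s^{-r-1}$, with $\mu_{j,0}=1$, be the solution near $s=\infty$ of
$$\frac1{G_j}+\mathcal R_j(G_j)=s,\qquad \mathcal R_j(g)=\frac{\mathbb E[\sigma_j/(1-\rho_jg)]}{\mathbb E[1/(1-\rho_jg)]}. \tag{5}$$
The family is *nondegenerate* if the Hankel matrix $\mathcal H_{j,k}=[\mu_{j,r+r'}]_{0\le r,r'<k}$ is invertible for all $j$ and all $k\ge1$.

**Lemma V.1 (Genericity).** *Almost every task $\mathcal T_0$ satisfies Assumption 2. For each such $\mathcal T_0$ and each $\xi$, almost every $U$ gives a nondegenerate family. If $\xi=\pm1$ with equal probabilities, nondegeneracy holds exactly when $\rho_j\sigma_j\neq0$ for all $j$.*

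**Theorem V.1 (Exact Order of the History Gap).** *Let Assumption 2 hold and let the family be nondegenerate. Then, for each fixed $p\ge n$, as $\epsilon\to0$,*
$$J_\infty-\mathbb EJ_\star^{\mathcal T}\asymp\epsilon^2,\qquad\qquad J_p-J_\infty\asymp\epsilon^{\,4\lfloor (p+n)/(2n)\rfloor}.$$
*The constants may depend on $\mathcal T_0$, $U$, the law of $\xi$, and $p$.*

*Proof idea.* The Youla parameter of the optimal controller is holomorphic outside $2n$ discs of radius $O(\epsilon)$ around the $z_j$. Near each disc, its rescaled profile is determined by $G_j$. One more pole in every disc reduces the approximation error by order $\epsilon^2$, and hence the cost by order $\epsilon^4$. Invertibility of the Hankel matrices rules out anything better. See Section XI.

A history gap of $O(\epsilon^{4k})$ is therefore reached first at $p=(2k-1)n$. The lengths $n,3n,5n,\dots$ are the ones that matter, and intermediate lengths improve only the constant. The exponent is the same for two tasks as for a continuum.

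**Remark V.1.** Equation (5) has the form of Voiculescu's relation between a Cauchy transform and an $R$-transform [15]. For two equally likely tasks, $\mathcal R_j(g)=\rho_j\sigma_jg$, which gives a rescaled semicircle law. Its square-root branch points are the local counterpart of the square root in (2).

## VI. An Exactly Solved Example

Consider the two equally likely tasks
$$x_{t+1}=\pm Ax_t+u_t+w_t,\qquad y_t=x_t+v_t,$$
with $A>0$ and $W=V=Q=R=1$. State-feedback versions of this pair illustrate the need for memory in [5], [6].

On $\mathbb T$, put $x=\operatorname{Re}z$ and $S=(2+A^2)^2-4A^2x^2$. Let $\varrho\in(0,1)$ solve $\varrho+1/\varrho=A+2/A$.

**Proposition VI.1.** *Let $\lambda>0$ be the unique solution of*
$$\int x\operatorname{arsinh}(\lambda x/S)=2(A-\varrho).$$
*The optimal common controller is unique. It is given by (2), for the objective $J^{(1)}+J^{(2)}$, with $\Lambda=2\lambda x$. It has infinite history for every $A>0$. The optimal average cost is*
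$$J_\infty=\frac1{4A^2}\Big(\int\sqrt{S^2+\lambda^2x^2}-4+2A^2-A^4\Big),$$
*and $J_\infty\sim A^2\exp(\pi A+1)/(8\pi)$ as $A\to\infty$.*

Each task alone has cost $O(A^4)$ under $u_t=\mp Ay_t$. The heterogeneity bias can thus be exponential in the distance between tasks, even with unlimited history.

## VII. Conclusions and Future Work

A history that is optimal for every individual task is generically suboptimal for the tasks together. We described the optimal common controller for two tasks, showed that finite-history optima are exceptional for any finite number of tasks, and found the exact order of the history gap under small heterogeneity.

The results concern linear time-invariant controllers with one input and one output. With more channels, tasks can share closed-loop poles more freely, and we have not determined the exponent. Estimates uniform in $p$ and $\epsilon$, and a formula for three or more tasks, are further directions.

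## VIII. Appendix Roadmap

Section IX proves the two-task formula and solves the example. Section X proves the finiteness theorem. Section XI constructs the optimal controller for nearby tasks, proves both bounds on the history gap, and establishes genericity. The three sections can be read independently.

## IX. Two-Task Analysis

### A. Proof of Theorem III.1

**A relaxed problem.** Minimize the sum of the two costs (1) over all $(D_1,M_1,D_2,M_2)\in(H^2)^4$ that satisfy
$$a_iD_i+b_iM_i=1\quad(i=1,2),\qquad D_1M_2=D_2M_1\qquad\text{in }\mathbb D.$$
Every common stabilizing controller gives a feasible point with the same cost. Weak convergence in $H^2$ implies pointwise convergence in $\mathbb D$, so the feasible set is weakly sequentially closed. The cost is the square of an equivalent Hilbert norm. Hence a minimizer exists. Fix any minimizer.

Put $X=a_2D_1+b_2M_1$ and $Y=a_1D_2+b_1M_2$. The constraints give $X\cdot(D_2,M_2)=(D_1,M_1)$, and therefore $XY=1$. Since $X,Y\in H^2$, the function $X$ is outer. Also $X(0)=1$. Direct substitution gives
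$$c\,(D_1,M_1)=(b_2-b_1X,\ a_1X-a_2),\qquad c\,(D_2,M_2)=(b_2Y-b_1,\ a_1-a_2Y). \tag{6}$$

**Optimality condition.** For a polynomial $\phi$ and small real $t$, the two pairs
$$(D_1,M_1)+tX\phi\,(-b_1,a_1),\qquad \frac{(D_2,M_2)+t\phi\,(-b_1,a_1)}{1+tc\phi}$$
form a feasible point. By (6), their derivatives at $t=0$ are $X\phi\,(-b_1,a_1)$ and $Y\phi\,(-b_2,a_2)$. Optimality gives $\int\phi\psi=0$, where
$$\psi=X\nu_1\big(R_1a_1\bar M_1-Q_1b_1\bar D_1\big)+Y\nu_2\big(R_2a_2\bar M_2-Q_2b_2\bar D_2\big)\in L^1(\mathbb T).$$
Thus $\psi$ has Fourier coefficients only at positive indices.

Multiplying by $\bar c$ and using (6), we obtain
$$\Lambda:=\Phi_1|X|^2-\Phi_2|X|^{-2}=\Phi_{12}X-\Phi_{21}Y+c^\sim\psi\qquad\text{on }\mathbb T. \tag{7}$$
The right side has no Fourier coefficient below index $-2n$. The left side is real. Hence $\Lambda$ is a symmetric Laurent polynomial of degree at most $2n$.

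**Regularity.** Solving the definition of $\Lambda$ for $|X|^2$ gives
$$|X|^2=\frac{\Lambda+\sqrt{\Lambda^2+4\Phi_1\Phi_2}}{2\Phi_1}.$$
Since $X$ is outer and $X(0)>0$, it is given by (2). The right side above is positive and real-analytic on $\mathbb T$, so $X,Y\in\mathcal O$.

By (6), $D_1$ and $M_1$ are meromorphic near $\overline{\mathbb D}$. They lie in $H^2$, so they have no poles in $\overline{\mathbb D}$. Therefore $(d,m)=(D_1,M_1)$ is a controller, with $\chi_1=1$ and $\chi_2=X$.

This controller attains the relaxed minimum, which consequently equals $J_\infty$. Every optimal controller is then a relaxed minimizer, so the argument applies to it. The conditions (3) follow from (6), (7) and $\psi/z\in\mathcal O$.

**Finite history.** The ratio $m/d$ is rational exactly when $X$ is. If $X$ is rational, then $\Phi_1XX^\sim+\Phi_2/(XX^\sim)$ is a rational square root of $\Lambda^2+4\Phi_1\Phi_2$, and hence a Laurent polynomial. Conversely, such a square root makes $|X|^2$ rational. Then $X$ is rational by Fejér–Riesz factorization. ∎

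### B. Proof of Proposition VI.1

Here $a_{1,2}=1\mp Az$, $b_i=z$ and $c=-2Az^2$. Moreover,
$$\nu_{1,2}=2+A^2\mp2Ax=(A/\varrho)\,|1\mp\varrho z|^2,\qquad \Phi_i=\nu_i^2,\qquad S=\nu_1\nu_2 .$$
By (6), stabilizing controllers correspond to functions $X\in\mathcal O$ with no zero in $\overline{\mathbb D}$ and $X=1+2Az+X_2z^2+\cdots$. Then $1/X=1-2Az+(4A^2-X_2)z^2+\cdots$.

**The cost.** Equations (1) and (6) give
$$4A^2\big(J^{(1)}+J^{(2)}\big)=\int\big(\nu_1^2|X|^2+\nu_2^2|X|^{-2}\big)-2\int\big(\Phi_{12}X+\Phi_{21}/X\big)+2\int S .$$
The coefficients of $1,z^{-1},z^{-2}$ in $\Phi_{12}$ are $4-A^4$, $2A^3$ and $-A^2$. Those of $\Phi_{21}$ are obtained by replacing $A$ with $-A$. Hence the middle integral equals $8+2A^4$ for every admissible $X$. Also $\int S=4+2A^2+A^4$.

With $f=\log(\nu_1|X|^2/\nu_2)$, the average cost is therefore
$$\frac1{4A^2}\Big(\int S\cosh f-4+2A^2-A^4\Big).$$
The constraints on $X$ become $\int f=0$ and $\int xf=2(A-\varrho)$.

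**The minimizer.** Put $f_\star=\operatorname{arsinh}(\lambda x/S)$. It is odd in $x$, so $\int f_\star=0$. The integral $\int xf_\star$ increases from $0$ to $\infty$ with $\lambda$, and $\varrho<A$. Thus exactly one $\lambda>0$ satisfies the second constraint. As $f_\star$ is real-analytic, it defines an admissible $X$.

Since $S\sinh f_\star=\lambda x$, strict convexity of $\cosh$ shows that $f_\star$ is the unique minimizer. This gives the stated cost and $\Lambda=2\lambda x$.

**Infinite history.** Finite history would make $\sqrt{S^2+\lambda^2x^2}$ an even quadratic polynomial in $x$. Comparing coefficients forces $\lambda=4A(2+A^2)$. Then $f_\star=\log(\nu_2/\nu_1)$, so $\int xf_\star=2\varrho$ and $\varrho=A/2$. This contradicts the definition of $\varrho$.

**Asymptotics.** As $A\to\infty$, we have $\varrho\to0$ and $S/A^4\to1$ uniformly. Hence $\ell=\lambda/A^4\to\infty$, and
$$2A+o(1)=\int|x|\log(2\ell|x|)=\frac2\pi\big(\log(4\ell)-1\big).$$
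So $\ell\sim\exp(\pi A+1)/4$. Finally, $J_\infty\sim\lambda\int|x|/(4A^2)=A^2\ell/(2\pi)$. ∎

## X. Finite-History Analysis

### Proof of Theorem IV.1

**Attainment.** Suppose $J_p<\infty$. Take a minimizing sequence in $\mathcal K_p$, normalized by $\|d\|^2+\|m\|^2=1$. Along a subsequence it converges to a nonzero polynomial pair $(d,m)$, and its closed-loop maps converge weakly in $H^2$ to pairs $(D_i,M_i)$.

Pointwise convergence gives $(d,m)=\chi_i\cdot(D_i,M_i)$, so $\chi_i\not\equiv0$. Cancel the common factor of $d$ and $m$. Since $(d,m)/\chi_i\in(H^2)^2$, no $\chi_i$ now vanishes in $\overline{\mathbb D}$. In particular $d(0)=\chi_i(0)\ne0$. By weak lower semicontinuity, this coprime pair attains $J_p$. We scale it so that $d(0)=1$.

**Stationarity.** If $J_p=J_\infty$, the pair is optimal under all polynomial perturbations $(\dot d,\dot m)$. By coprimeness, $\phi=d\dot m-m\dot d$ ranges over all polynomials. The derivative of $(d,m)/\chi_i$ is $\phi\,(-b_i,a_i)/\chi_i^2$. Hence the derivative of $J^{(i)}$ is $2\int\phi\Psi_i$, where
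$$\Psi_i=\frac{\eta_i^\sim}{\chi_i^\sim\chi_i^2},\qquad \eta_i=\nu_i\,(R_ia_i^\sim m-Q_ib_i^\sim d).$$
It follows that the rational function $\sum_i\theta_i\Psi_i$ has no pole in $\mathbb D$. After reflection,
$$\sum_i\frac{\theta_i}{(\chi_i^\sim)^2}\,\frac{\eta_i}{\chi_i}\quad\text{has no pole in }1<|z|<\infty. \tag{8}$$

**Counting zeros.** Fix a point with $1<|z|<\infty$, and let $\operatorname{ord}$ denote the order of vanishing there. The linear map $(d,m)\mapsto(\chi_i,\eta_i)$ has determinant $\Phi_i$. The map $(d,m)\mapsto(\chi_j,\chi_l)$ has determinant $c_{jl}$. Since $d$ and $m$ have no common zero, multiplication by the adjugates gives
$$\min(\operatorname{ord}\chi_i,\operatorname{ord}\eta_i)\le\operatorname{ord}\Phi_i=\operatorname{ord}\chi_{\star,i},\qquad \min(\operatorname{ord}\chi_j,\operatorname{ord}\chi_l)\le\operatorname{ord}c_{jl}.$$

Let $k_i\ge0$ be the pole order of $\eta_i/\chi_i$ at the point. The factors $\chi_i^\sim$ are finite and nonzero there. By (8), a positive maximum of the $k_i$ must be attained by two indices $j\ne l$. That maximum is then at most $\operatorname{ord}c_{jl}$. Therefore
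$$\operatorname{ord}\chi_i=k_i+\min(\operatorname{ord}\chi_i,\operatorname{ord}\eta_i)\le\sum_{j<l}\operatorname{ord}c_{jl}+\operatorname{ord}\chi_{\star,i}.$$
All zeros of $\chi_i$ lie in $|z|>1$, so (4) follows.

A nonzero polynomial has finitely many divisors with constant term $1$. The pair $(\chi_1,\chi_2)$ determines $(d,m)$ because $c_{12}\not\equiv0$. Hence there are finitely many candidates, and the list does not depend on $\theta$ or $p$.

**The alternative.** For each stabilizing candidate, the vectors $\theta$ with $\sum_i\theta_i\int\phi\Psi_i=0$ for all $\phi$ form a linear subspace of $\mathbb R^N$. If all these subspaces are proper, alternative 2 holds.

Otherwise, some candidate is stationary for every task separately. By density, $\int\phi\Psi_i=0$ for all $\phi\in\mathcal O$. The cost of task $i$ then has zero derivative at this candidate along the line used in Lemma II.1, which forces $e_i=0$. This is alternative 1. In that case $J_n=J_\infty$ for all weights, so alternative 2 fails. ∎

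## XI. Small-Heterogeneity Analysis

### A. Construction of the optimal controller

We use the nominal Youla coordinate $(d,m)=(d_0-b_0q,\ m_0+a_0q)$. For each task define
$$\begin{pmatrix}\delta&\gamma\\ \beta&\alpha\end{pmatrix}=\begin{pmatrix}a&b\\-m_\star&d_\star\end{pmatrix}\begin{pmatrix}d_0&-b_0\\ m_0&a_0\end{pmatrix}.$$
Then $\chi=\delta+\gamma q$. The error in Lemma II.1 and its derivative in $q$ are
$$e=\frac{\beta+\alpha q}{\delta+\gamma q},\qquad e_q=\frac{\chi_0\chi_\star}{(\delta+\gamma q)^2}.$$
The polynomials $\alpha-\chi_0$, $\delta-\chi_0$, $\chi_\star-\chi_0$, $\beta$ and $\gamma$ have degree at most $2n$ and coefficients $O(\epsilon)$. Moreover, $\deg\beta<2n$. All estimates below are uniform over the tasks.

For a constant $L$, let
$$\Omega=\{z\in\mathbb C\cup\{\infty\}:\ |z-z_j|\ge L\epsilon\ \text{ for all }j\}.$$
Let $\mathcal B$ be the space of continuous functions on $\Omega$ that are holomorphic in its interior, vanish at $\infty$, and satisfy $q(\bar z)=\overline{q(z)}$. We give it the supremum norm. Let $\Gamma_j$ be the circle $|z-z_j|=2L\epsilon$. For a function on $\mathbb T$, write $[\cdot]_+$ and $[\cdot]_-$ for its parts with nonnegative and negative Fourier indices.

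**Lemma XI.1.** *For $L$ large and then $\epsilon$ small, there is $\hat q\in\mathcal B$ with $\sup_\Omega|\hat q|=O(1/L)$ and $\|\hat q\|=O(\epsilon)$ such that*
$$\big[\mathbb E\,\hat e\,\hat e_q^\sim\big]_+=0,\qquad \mathbb E\,\hat e=O(\epsilon)\ \text{ on every }\Gamma_j. \tag{9}$$
*Hats denote evaluation at $\hat q$.*

*Proof.* Constants in this proof do not depend on $L$, and $L\epsilon$ is small. If $f$ is one of the five polynomials above, partial fractions give
$$|f/\chi_0|\lesssim\epsilon\Big(1+\sum_j|z-z_j|^{-1}\Big).$$
This is $O(1/L)$ on $\Omega$ and $O(\epsilon)$ on $\overline{\mathbb D}$. We also have
$$e-q=\frac{\beta+(\alpha-\delta)q-\gamma q^2}{\delta+\gamma q}.$$
Hence, for $|q|\le1$, both $e-q$ and $e_q-1$ are $O(1/L)$ on $\Omega$ and $O(\epsilon)$ on $\overline{\mathbb D}$. The same bounds hold for their Lipschitz constants in $q$.

For $q$ in the unit ball of $\mathcal B$, define
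$$F_q=\mathbb E[e\,e_q^\sim]-q\qquad\text{on }\Omega\setminus\mathbb D.$$
This function is holomorphic in the interior and across $\mathbb T$. It vanishes at $\infty$, because $q$ does and $\deg\beta<\deg\chi_0$. Its supremum and its Lipschitz constant in $q$ are $O(1/L)$. On $\mathbb T$ it is $O(\epsilon)$.

For any function $F$ with these analyticity properties, $[F]_-$ is holomorphic outside $\mathbb D$ and vanishes at $\infty$. Near the points $z_j$ it is $O(\sup_{\mathbb T}|F|)$. The identity $[F]_+=F-[F]_-$ therefore extends $[F]_+$ to an element of $\mathcal B$. By the maximum principle on $\Omega$, its norm is $O(\sup|F|)$.

Consequently, for large $L$, the map $q\mapsto-[F_q]_+$ is a contraction of the unit ball of $\mathcal B$. Its fixed point satisfies the two stated bounds and $\mathbb E[\hat e\,\hat e_q^\sim]=[F_{\hat q}]_-$. On $\Gamma_j$ the right side is $O(\epsilon)$, while $\hat e_q^\sim=1+O(\epsilon)$. This proves (9). ∎

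We now fix a large $L$. Let $\hat K=(\hat d,\hat m)$ be the controller with coordinate $\hat q$. It stabilizes every task, since $\hat\chi=\chi_0(1+O(\epsilon))$ on $\overline{\mathbb D}$. Put $(\hat D,\hat M)=(\hat d,\hat m)/\chi_0$. These functions are holomorphic in the interior of $\Omega$, and
$$a_0\hat D+b_0\hat M=1,\qquad \hat D=O(z^{-n}),\quad \hat M=O(z^{-n-1})\quad\text{as }z\to\infty. \tag{10}$$

**Lemma XI.2.** *For small $\epsilon$ and every controller $K$ with $J(K)<\infty$,*
$$J(K)-J(\hat K)\asymp\mathbb E\,\|\mathcal E/\chi\|^2,\qquad \mathcal E=\hat Dm-\hat Md, \tag{11}$$
*with constants independent of $K$ and $\epsilon$. In particular, $J(\hat K)=J_\infty$.*

*Proof.* Put $\phi=\hat\chi\chi_0\mathcal E/\chi$, which lies in $\mathcal O$ for almost every task. Let the subscript $\circ$ refer to an independent copy of the task. Expanding $2\times2$ determinants gives
$$e-\hat e=\frac{\hat e_q\,\phi}{\chi_0},\qquad \phi-\phi_\circ=\frac{ab_\circ-a_\circ b}{\hat\chi\hat\chi_\circ}\,\phi\,\phi_\circ .$$
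In particular $\mathbb E\|\phi\|^2<\infty$, and $|\phi-\phi_\circ|\lesssim\epsilon|\phi||\phi_\circ|$ on $\mathbb T$. By Lemma II.1,
$$J(K)-J(\hat K)=\mathbb E\,\|\hat e_q\phi/\chi_0\|^2+2\,\mathbb E\int\hat e^\sim\hat e_q\,\phi/\chi_0 .$$

By (9) and independence, the last term vanishes when $\phi$ is replaced by $\phi_\circ$. It is therefore $O(\epsilon\,\mathbb E\|\phi\|^2)$. The first term is comparable to $\mathbb E\|\phi\|^2$, and hence to $\mathbb E\|\mathcal E/\chi\|^2$. This proves (11). The last claim follows by Taylor truncation of $\hat K$. ∎

### B. Local profiles

By Assumption 2,
$$(d_0,m_0)(z_j)=\tau_j\,(-b_0,a_0)(z_j),\qquad\text{where }\tau_j=m_0(z_j)/a_0(z_j)\ne0.$$
Hence $\beta(z_j)=\tau_j\alpha(z_j)$ and $\delta(z_j)=\tau_j\gamma(z_j)$. For $z=z_j+\epsilon s$ with $|s|=2L$, this gives
$$\frac{(\alpha,\beta,\gamma,\delta)}{\epsilon\,\chi_0'(z_j)}=\big(s-\sigma_j,\ -\tau_j\sigma_j,\ -\rho_j/\tau_j,\ s-\rho_j\big)+O(\epsilon).$$

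Put $g=(1+\hat q/\tau_j)/s$. Since $L$ is large, $|g|\le1/L$, and
$$\hat e=\tau_j\,\frac{sg-1-\sigma_jg}{1-\rho_jg}+O(\epsilon).$$
Taking expectations and using (9), we find
$$g=\frac{1+g\,\mathcal R_j(g)}s+O(\epsilon).$$
For large $L$ and $|s|\ge2L$, the map $g\mapsto(1+g\mathcal R_j(g))/s$ is a $\tfrac12$-contraction of the disc $|g|\le1/L$. Its fixed point is $G_j(s)$. Thus $g=G_j(s)+O(\epsilon)$, that is,
$$\epsilon\,\frac{\hat M}{a_0}=\frac{\tau_j}{\chi_0'(z_j)}\,G_j(s)+O(\epsilon)\qquad\text{on }\Gamma_j. \tag{12}$$

Define the functional
$$\mathcal L(h)=\frac1{2\pi\mathrm i}\sum_j\oint_{\Gamma_j}h\,\frac{\hat M}{a_0}\,dz .$$
By (12), $|\mathcal L(h)|\lesssim\max_j\sup_{\Gamma_j}|h|$.

Fix $k\ge1$. For $0\le r<k$, let $h_{j,r}$ be the complex polynomial of degree less than $2nk$ that agrees with $((z-z_j)/\epsilon)^r$ modulo $(z-z_j)^k$ and is divisible by $(z-z_l)^k$ for all $l\ne j$. By Hermite interpolation, these polynomials form a basis of the polynomials of degree less than $2nk$.

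**Lemma XI.3.** *Fix an integer $\kappa\ge0$. For small $\epsilon$, every complex polynomial $f$ of degree less than $2nk$ satisfies*
$$\epsilon^{k-1}\|f\|+\max_j\sup_{\Gamma_j}|f|\ \lesssim\ \max_{j,r}\big|\mathcal L(z^{-\kappa}f\,h_{j,r})\big|. \tag{13}$$
*Moreover, $\|h_{j,r}\|\lesssim\epsilon^{1-k}$, and $h_{j,r}=O(1)$ on every $\Gamma_l$.*

*Proof.* The polynomial $\epsilon^rh_{j,r}$ does not depend on $\epsilon$. This gives the norm bound. It also gives $h_{j,r}=s^r+O(\epsilon)$ on $\Gamma_j$ and $h_{j,r}=O(\epsilon)$ on the other circles. Hence the left side of (13) is at most a constant times the largest coordinate of $f$ in this basis.

By (12), the matrix $[\mathcal L(z^{-\kappa}h_{j,r}h_{l,r'})]$ converges to the block diagonal matrix with blocks
$$\frac{z_j^{-\kappa}\,\tau_j}{\chi_0'(z_j)}\,\mathcal H_{j,k}.$$
The limit is invertible by nondegeneracy. So the coordinates of $f$ are bounded by a constant times the right side of (13). ∎

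### C. Proof of Theorem V.1

Let $k=\lfloor(p+n)/(2n)\rfloor\ge1$.

**Lower bound.** Take $K\in\mathcal K_p$ of finite cost, normalized by $\|d\|^2+\|m\|^2=1$. Put $P=a_0d+b_0m$, so that $\deg P\le n+p<2n(k+1)$. By (10),
$$a_0\mathcal E=m-\hat MP,\qquad (d,m)=P\,(\hat D,\hat M)+\mathcal E\,(-b_0,a_0). \tag{14}$$

We apply Lemma XI.3 with $k+1$ in place of $k$ and with $\kappa=p+2n(k+1)+2$. The function $z^{-\kappa}h_{j,r}\mathcal E$ is holomorphic outside $\mathbb T$ and the circles $\Gamma_l$, and it is $O(z^{-2})$ at infinity. The function $m/a_0$ is holomorphic inside each $\Gamma_l$. Cauchy's theorem and the first identity in (14) therefore give
$$\mathcal L(z^{-\kappa}P\,h_{j,r})=\frac1{2\pi\mathrm i}\oint_{\mathbb T}z^{-\kappa}h_{j,r}\,\mathcal E\,dz=O\big(\epsilon^{-k}\|\mathcal E\|\big).$$

By (13), $\|P\|\lesssim\epsilon^{-2k}\|\mathcal E\|$. The second identity in (14) then yields
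$$1\lesssim\|P\|+\|\mathcal E\|\lesssim\epsilon^{-2k}\|\mathcal E\|.$$
The normalization implies $|\chi|\lesssim1$ on $\mathbb T$. Hence (11) gives $J(K)-J_\infty\gtrsim\epsilon^{4k}$.

**Upper bound.** We now apply Lemma XI.3 with $k$ itself and $\kappa=0$. It shows that there is a unique polynomial $f$ of degree less than $2nk$ such that $P=\chi_0^k+f$ satisfies
$$\mathcal L(Ph)=0\qquad\text{for all polynomials }h\text{ of degree less than }2nk.$$
Uniqueness and conjugation symmetry make $P$ real. Since $\chi_0^k=O(\epsilon^k)$ on the circles, (13) gives $\|f\|=O(\epsilon)$ and $P=O(\epsilon^k)$ on the circles.

Let $h$ be holomorphic and $O(1)$ on fixed discs around the $z_j$. Subtracting its Hermite interpolant of degree less than $2nk$ leaves a function that is $O(\epsilon^k)$ on the circles. Therefore
$$\mathcal L(Ph)=O(\epsilon^{2k}). \tag{15}$$

Let $d$ and $m$ be the polynomial parts at infinity of $P\hat D$ and $P\hat M$. By (10), $\deg d\le2nk-n\le p$ and $\deg m\le p-1$. For $z\in\overline{\mathbb D}$, Cauchy's formula and $\hat D=(1-b_0\hat M)/a_0$ give
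$$(P\hat M-m)(z)=\mathcal L\Big(\frac{Pa_0}{z-\cdot}\Big),\qquad (P\hat D-d)(z)=-\mathcal L\Big(\frac{Pb_0}{z-\cdot}\Big).$$
Both are $O(\epsilon^{2k})$ by (15), uniformly on $\overline{\mathbb D}$.

It follows that, on $\overline{\mathbb D}$,
$$\mathcal E=O(\epsilon^{2k}),\qquad \chi=P\hat\chi/\chi_0+O(\epsilon^{2k})=\chi_0^k+O(\epsilon).$$
Thus $(d,m)$ lies in $\mathcal K_p$ and stabilizes every task. By (11), $J_p-J_\infty\lesssim\epsilon^{4k}$.

**Irreducible bias.** Write $\beta=\epsilon\dot\beta+O(\epsilon^2)$, where $\dot\beta$ is linear in $\xi$. On $\mathbb T$,
$$\hat e=\hat q+\epsilon\dot\beta/\chi_0+O(\epsilon|\hat q|+\epsilon^2).$$
Since $\mathbb E\dot\beta=0$ and $\|\hat q\|=O(\epsilon)$,
$$J_\infty-\mathbb EJ_\star^{\mathcal T}=\|\hat q\|^2+\epsilon^2\,\mathbb E\|\dot\beta/\chi_0\|^2+O(\epsilon^3).$$
We have $\dot\beta(z_j)=-\chi_0'(z_j)\tau_j\sigma_j$. The variable $\sigma_j$ is not almost surely zero, because $\mathbb E[\rho_j\sigma_j]=\det\mathcal H_{j,2}\neq0$. The bias therefore has order $\epsilon^2$. ∎

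### D. Proof of Lemma V.1

**Nominal tasks.** Assumption 2 says that a leading coefficient, a discriminant and a resultant are all nonzero. These are real-analytic functions of the task. It suffices to find one example in each connected component of the task space.

By Brockett's theorem [16], the components of the space of real strictly proper transfer functions of degree $n$ are classified by the Cauchy index. Up to a change of state coordinates, every component of the task space therefore contains a plant with
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0<\lambda_1<\dots<\lambda_n<1,\qquad B=\mathbf 1,$$
where only the signs of the entries $C_l\ne0$ are prescribed. Take $|C_1|$ so large that $\sum_lC_l/(1-\lambda_l\lambda_j)\neq0$ for all $j$.

Set $R=V=1$, $Q=t$ and $W=t^2I$. As $t\downarrow0$, the regulator gain is $tK^c+o(t)$ and the filter gain is $t^2K^f+o(t^2)$, where
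$$K^c_j=\lambda_jC_j\sum_l\frac{C_l}{1-\lambda_l\lambda_j}\ne0,\qquad K^f_j=\frac{C_j}{1-\lambda_j^2}\ne0 .$$
The closed-loop poles are $\lambda_j-tK_j^c+o(t)$ and $\lambda_j-t^2\lambda_jK^f_jC_j+o(t^2)$. For small $t$ they are distinct, nonzero, and different from every $\lambda_l^{\pm1}$. Moreover,
$$\frac{m_0}{t^3\,d_0(0)}\ \longrightarrow\ \sum_jK_j^cK^f_j\prod_{l\ne j}(1-\lambda_lz),$$
and the limit vanishes at no point $1/\lambda_j$. Assumption 2 thus holds for small $t$.

**Two equally likely tasks.** Suppose $\mathcal R_j(g)=\vartheta g$. Then $G_j=1/(s-\vartheta G_j)$. The odd moments vanish, and $\mu_{j,2r}$ is $\vartheta^r$ times the $r$th Catalan number. The classical evaluation of these Hankel determinants gives
$$\det\mathcal H_{j,k}=\vartheta^{k(k-1)/2}. \tag{16}$$
For $\xi=\pm1$, definition (5) gives exactly this case, with $\vartheta=\rho_j\sigma_j$.

**General distributions.** Each $\det\mathcal H_{j,k}$ is a polynomial in the entries of $U$. There are countably many of them, so it suffices to show that none is identically zero. Regard $\rho_j$ and $\sigma_j$ as linear functionals on parameter directions. We construct two directions.

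First, $z_j$ is a simple zero of exactly one of the nominal factors $\nu$ and $Qbb^\sim+Raa^\sim$ of $\Phi$. Increasing $V$ or $R$, respectively, moves that zero at nonzero speed, because $a_0a_0^\sim(z_j)\ne0$. The plant is unchanged, so $\delta=\chi_0$ and $\alpha=\chi_\star$. This gives a direction $h_1$ with $\rho_j(h_1)=0$ and $\sigma_j(h_1)\ne0$.

Second, by observability, we can perturb $B$ so that $b=b_0+\epsilon z$. Then $\delta=\chi_0+\epsilon zm_0$. Since $m_0(z_j)\ne0$, this gives a direction $h_2$ with $\rho_j(h_2)\ne0$.

Choose a linear functional $\eta$ of $\xi$ with variance one, and set $U\xi=\eta\,(h_1/t+th_2)$. As $t\to0$, the coefficients of $\mathcal R_j$ behave as follows:

- the constant coefficient is zero;
- the coefficient of $g$ tends to $\vartheta=\sigma_j(h_1)\rho_j(h_2)\ne0$;
- for $r\ge2$, the coefficient of $g^r$ is $O(t^{r-1})$.

By (16), $\det\mathcal H_{j,k}$ tends to a nonzero limit. It is therefore not the zero polynomial. ∎
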